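\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}

\title{\textbf{Scale-free Synchronization of Heterogeneous Introspective Agents: Graph-independent Rates and Order-optimal Regulation Times}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much speed is lost when a synchronization protocol is designed without knowing the network. We consider heterogeneous, introspective, right-invertible linear agents on a fixed directed graph. From its neighbors, an agent receives only a noise-free weighted sum of relative messages. We give a scale-free protocol, linear except for one division, that tracks any observable linear exosystem at a prescribed exponential rate, provided the exosystem has a path to every agent. The rate is limited only by local detectability. Agent $i$ reaches accuracy $\varepsilon$ in time $O(\delta_i+\log(1/\varepsilon))$, where $\delta_i$ is an effective distance from the exosystem. On every graph with bounded in-degrees, no protocol with bounded Lipschitz gains and uncertain initial states is faster by more than a constant factor, even if it is designed for that graph. Linear scale-free protocols with bounded coefficients need time $\Omega(2^{N/2})$ on a family of $N$-agent chains where ours needs $O(N)$. Without an exosystem, random labels give the prescribed rate on every graph with a directed spanning tree. On undirected graphs of bounded degree, the resulting time matches the lower bound up to factors and terms polylogarithmic in $N$, with any fixed probability below one.
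\end{abstract}

\section{Introduction}

Synchronization of a multi-agent system (MAS) means that the agents approach a common trajectory by interacting with their neighbors. When the agents have different models, it is their outputs that are synchronized. A common internal model is then needed \cite{wieland}. Designs are available for introspective agents, which measure part of their own state \cite{yang}, for non-introspective agents \cite{grip}, and for the tracking of an exosystem \cite{su}.

Many designs need bounds on the Laplacian spectrum, and fixed gains can lose stability as the network grows \cite{tegling}. Nojavanzadeh, Liu, Saberi and Stoorvogel \cite{source} removed this dependence for heterogeneous introspective agents by means of a localized information exchange. Their linear protocols are \emph{scale-free}: one design serves all suitably connected graphs of all sizes. However, the target dynamics cannot be exponentially unstable, and the convergence rate is still set by a Laplacian eigenvalue. On directed graphs with weights $1$ and $2$, this eigenvalue can be exponentially small in the number of agents.

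The known remedies use additional resources. Adaptive protocols raise their gains to graph-dependent levels \cite{li,delta}, and prescribed-time protocols use unbounded gains \cite{wang}. A designer who knows the graph can orient or reweight its edges \cite{nishikawa,hao}. An agent that receives its neighbors' messages separately can select the freshest one \cite{mitra}. None of this tells us whether slow convergence is an unavoidable price of scale-freeness when, as in \cite{source}, an agent sees only a sum with unknown weights.

In this paper we show that it is not. For introspective right-invertible agents whose locally unobservable modes decay faster than the desired rate, we prove the following.
\begin{itemize}
\item Scale-free protocols achieve output synchronization and regulated output synchronization at a prescribed rate, for target dynamics with arbitrary eigenvalues (Theorems \ref{thm1} and \ref{thm2}). For output synchronization the agents need distinct labels, which they can draw independently at random.
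\item In the regulated case, knowledge of the graph is worth at most a constant factor in convergence time. This holds at each agent of each graph with bounded in-degrees, against all protocols with bounded Lipschitz gains and uncertain initial states. For output synchronization on undirected graphs of bounded degree, the loss is at most polylogarithmic in $N$, with any fixed probability below one (Theorem \ref{thm3} and Corollary \ref{cor}).
\item Linearity, in contrast, has an exponential cost. Every linear scale-free regulator with bounded coefficients, of any order and even time-varying, is exponentially slow on some chains (Theorem \ref{thm4}).
\end{itemize}

Several ingredients come from other work. Quotients of linear network filters are the basis of push-sum \cite{kempe}. The closest relative of our regulator is consensus on information \cite{battistelli}, which also handles unstable dynamics. The effective distance was introduced for epidemic arrival times \cite{iannelli}. Exponentially distributed labels are used in \cite{miller}, and a second pass to deal with graphs that are not strongly connected is used in \cite{charron}. The first step of our lower bound is a propagation estimate of Lieb--Robinson type \cite{lieb}. Optimality on each individual graph is called universal optimality in distributed computing \cite{haeupler}.

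\subsection*{Notations and definitions}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. For a stacked vector $\xi=(\xi_k)$ we put $\|\xi\|=\max_k|\xi_k|$. Inequalities between vectors or matrices are entrywise.

A weighted directed graph has an adjacency matrix $\mathcal A=[a_{ij}]\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ indicates an edge from $j$ to $i$. The in-degrees are $d_i=\sum_ja_{ij}$, and $d$ denotes an upper bound for them. The Laplacian is $L=\operatorname{diag}\{d_i\}-\mathcal A$, and we write $(L\xi)_i=\sum_ja_{ij}(\xi_i-\xi_j)$ also for vector-valued $\xi_j$. For $t\ge0$ the matrix $e^{-Lt}$ is row-stochastic, and its $(i,j)$ entry vanishes unless $i=j$ or there is a path from $j$ to $i$. A \emph{root} is a node with a path to every other node. No edge leads from a non-root to a root.

\begin{definition}\label{def1}
For a nonempty node set $S$, let $h=h(S)$ be the unique solution of the strictly diagonally dominant system
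\begin{equation}\label{h}
h_k=1\quad(k\in S),\qquad h_k=\sum_la_{kl}(h_l-h_k)\quad(k\notin S).
\end{equation}
The \emph{effective distance} from $S$ to $k$ is $\delta_k(S)=-\log h_k(S)$. We abbreviate $h_{kl}=h_k(\{l\})$ and $\delta_{kl}=\delta_k(\{l\})$.
\end{definition}

Consider the Markov chain that jumps from $k$ to $l$ at rate $a_{kl}$. Conditioning on the first jump shows that $h_k(S)=\mathbb E\,e^{-\tau}$, where $\tau$ is the time the chain needs to reach $S$ from $k$. Thus $0\le h\le1$, and $\delta_k(S)$ is finite exactly when there is a path from $S$ to $k$. From \eqref{h} we get
\begin{equation}\label{path}
\delta_k(S)\le\delta_l(S)+\log\frac{1+d_k}{a_{kl}}\qquad\text{if }a_{kl}>0 .
\end{equation}
So, for bounded degrees and edge weights bounded below, the effective distance is at most a constant times the number of hops. Finally, for $\mu\ge1$, convexity of $x\mapsto x^\mu$ and \eqref{h} give
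\begin{equation}\label{convex}
\sum_la_{kl}(h_l^\mu-h_k^\mu)\ge\mu h_k^{\mu-1}\sum_la_{kl}(h_l-h_k)=\mu h_k^\mu\qquad(k\notin S).
\end{equation}

\section{Problem Formulation}

The MAS consists of $N\ge2$ agents
\begin{equation}\label{agent}
\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,\qquad z_i=C_i^mx_i ,
\end{equation}
with outputs $y_i\in\R^p$ and local measurements $z_i$. The other dimensions may vary with $i$. The information structure is that of \cite{source}. The network supplies agent $i$ with
\begin{equation}\label{info}
\zeta_i=\sum_{j=1}^Na_{ij}(y_i-y_j),\qquad \hat\zeta_i=\sum_{j=1}^Na_{ij}(\eta_i-\eta_j),
\end{equation}
where the message $\eta_j$ is a linear function of the protocol state of agent $j$. The agent knows neither the individual terms of these sums, nor the weights, nor its degree. We allow the protocols to be nonlinear. Throughout, a desired rate $\gamma>0$ is fixed.

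\begin{definition}
The set $\mathbb G^N$ consists of the graphs on $N$ nodes that have a root, or equivalently a directed spanning tree. For a nonempty node set $\mathscr C$, the set $\mathbb G^N_{\mathscr C}$ consists of the graphs in which every node can be reached from $\mathscr C$.
\end{definition}

\begin{problem}\label{prob1}
Let a target model $\dot v=Av$ with output $Cv\in\R^p$ be given. \textbf{Scalable output synchronization at rate $\gamma$} asks for a protocol for each agent, designed from its own model, $(C,A)$, $\gamma$ and a private label, with the following property. For every $N$ and every graph in $\mathbb G^N$, there is a solution $v$ of the target model such that $y_i-Cv=O(e^{-\gamma t})$ for all $i$. Moreover, every solution $v$ occurs for some initial condition.
\end{problem}

The last requirement excludes protocols that merely drive all outputs to zero. For regulated synchronization, the reference is generated by an exosystem
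\begin{equation}\label{exo}
\dot x_r=A_rx_r,\qquad y_r=C_rx_r .
\end{equation}
As in \cite{source}, agent $i$ also measures $\Psi_i=\iota_i(y_i-y_r)$, where $\iota_i=1$ for $i\in\mathscr C$ and $\iota_i=0$ otherwise. We put $\tilde L=L+\operatorname{diag}\{\iota_i\}$. For distances and degrees, we regard the exosystem as an extra node $0$ with $a_{i0}=\iota_i$ and no incoming edges, and we write $\delta_i=\delta_{i0}$.

\begin{problem}\label{prob2}
\textbf{Scalable regulated output synchronization at rate $\gamma$} asks for a protocol for each agent, designed from its own model, $\iota_i$, $(C_r,A_r)$ and $\gamma$, such that $y_i-y_r=O(e^{-\gamma t})$ for all $i$, every $N$, every $\mathscr C$ and every graph in $\mathbb G^N_{\mathscr C}$.
\end{problem}

We use the following assumptions.

\begin{assumption}\label{ass1}
Each $(C_i,A_i,B_i)$ is right-invertible, and every unobservable eigenvalue of $(C_i^m,A_i)$ has real part less than $-\gamma$.
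\end{assumption}

\begin{assumption}\label{ass2}
The pair $(C_r,A_r)$ is observable.
\end{assumption}

If the pairs $(C_i^m,A_i)$ are observable, every $\gamma$ is allowed. For a finite list of detectable pairs, every sufficiently small $\gamma$ is allowed. Nothing is assumed about the eigenvalues of $A$ or $A_r$.

The letter $M$ denotes constants that depend on $\gamma$, on the target model or exosystem, and on the agent models that occur, together with the design parameters chosen for them. These constants never depend on $N$, the graph, the labels or the initial conditions.

\section{Scalable Output Synchronization at a Prescribed Rate}

\subsection{Architecture of the protocol}

The protocol has two modules. A \emph{reference generator} communicates over the network and produces an estimate $\chi_i$ of a common target state. A \emph{local tracker} makes $y_i$ follow $C\chi_i$.

The generator transmits a scalar weight $w_i$ and the weighted estimate $q_i=w_i\chi_i$ through the same leaky filter. The leak erases initial conditions at a rate that does not depend on the graph. It also attenuates the useful signal by an unknown factor, but this factor cancels in $q_i/w_i$. This works if eventually only one agent feeds the filter, and if that agent is a root. Two further filters select it. The first leaves one candidate among the roots. The second silences every agent that hears a candidate other than itself.

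\subsection{Protocol design}

\textbf{Step 1: choosing the parameters.} Choose $\alpha\ge0$ such that $e^{-\alpha t}|e^{At}|$ is bounded for $t\ge0$, and put $\mu=9+\alpha+\gamma$. Agent $i$ has a label $\kappa_i\in(0,1]$. It can obtain one without coordination by taking
\begin{equation}\label{labels}
\kappa_i=\frac1{1+\theta_i},\qquad \theta_i\text{ independent and exponentially distributed with mean }1 .
\end{equation}

\textbf{Step 2: designing the local trackers.} Choose $H_i$ such that all eigenvalues of $A_i-H_iC_i^m$ have real part less than $-\gamma$. Take $F_i,G_i$ from Lemma \ref{lem1} below, and set
\begin{equation}\label{tracker}
\dot{\hat x}_i=A_i\hat x_i+B_iu_i+H_i(z_i-C_i^m\hat x_i),\qquad u_i=F_i\hat x_i+G_i\chi_i .
\end{equation}

\textbf{Step 3: selecting a source.} With scalar states $s_i,o_i,\phi_i$ and a state $m_i\in\R^3$, let
\begin{equation}\label{select}
\begin{aligned}
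\dot s_i&=-\kappa_is_i, & \dot o_i&=-2o_i,\\
\dot\phi_i&=-\mu\phi_i-(L\phi)_i+s_i, & c_i&=\max\{s_i-\phi_i,0\},\\
\dot m_i&=-\mu m_i-(Lm)_i+c_i\,(1,\kappa_i,\kappa_i^2)\T,\quad & V_i&=(\kappa_i^2,\,-2\kappa_i,\,1)\,m_i,\\
\sigma_i&=\max\{o_i-V_i,0\}.
\end{aligned}
\end{equation}

\textbf{Step 4: distributing the reference.} Each agent runs a copy $v_i$ of the target model, and
\begin{equation}\label{gen1}
\begin{aligned}
\dot v_i&=Av_i, & \dot w_i&=-\mu w_i-(Lw)_i+\sigma_i,\\
\dot q_i&=(A-\mu I)q_i-(Lq)_i+\sigma_iv_i,\qquad & \chi_i&=q_i/w_i .
\end{aligned}
\end{equation}
The message is $\eta_i=(\phi_i,m_i,w_i,q_i)$, so all terms containing $L$ are components of $\hat\zeta_i$. The initial values of $s_i,o_i,w_i$ lie anywhere in $[1,2]$, and those of $\phi_i$ and of the entries of $m_i$ lie anywhere in $[-1,1]$. The initial values of $x_i,\hat x_i,v_i,q_i$ are arbitrary, and $X_0$ denotes the largest of their norms over all $i$. The equations form a cascade and $w_i(t)\ge e^{-\mu t}$, so solutions exist for all $t\ge0$.

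For a graph in $\mathbb G^N$ with set of roots $\mathcal R$, define
\[
D=\max_{k\in\mathcal R}\max_i\delta_{ik},\qquad \Delta=1+D+\log(1+d).
\]

\begin{theorem}\label{thm1}
Consider agents \eqref{agent} satisfying Assumption \ref{ass1}, any target model, pairwise distinct labels in $(0,1]$, and any graph in $\mathbb G^N$. Let $\ell$ be the root with the smallest label, and put
\[
g=\min_{i\in\mathcal R\setminus\{\ell\}}(\kappa_i-\kappa_\ell),\qquad g'=\min_{i\ne\ell}|\kappa_i-\kappa_\ell|,\qquad T_*=\frac\Delta g+\log\frac1{g'},
\]
with $g=1$ if $\mathcal R=\{\ell\}$. Then the protocol \eqref{tracker}--\eqref{gen1} gives, for all $i$ and $t\ge0$,
\begin{equation}\label{bound1}
|y_i(t)-Ce^{At}v_\ell(0)|\le MX_0\min\bigl\{e^{\alpha t},\;e^{3\mu^2T_*-\gamma t}\bigr\}.
\end{equation}
In particular, it solves Problem \ref{prob1}. The labels \eqref{labels} are almost surely distinct. For each graph and each $\beta\in(0,1)$, with probability at least $1-\beta$ they satisfy
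\begin{equation}\label{prob}
T_*\le\frac{4\Delta}\beta\Bigl(1+\log\frac{3N}\beta\Bigr)^2 .
\end{equation}
\end{theorem}

\begin{remark}
The protocol is time-invariant, and no agent is told whether it is a root. The common bound on the orders of the infinite zeros used in \cite{source} is not needed. As in the problems posed there, only the outputs are constrained, and we make no claim about the zero dynamics of the agents.
\end{remark}

The proof uses two lemmas. The first is standard geometric control theory, see \cite{tsh}.

\begin{lemma}\label{lem1}
Let $(C_i,A_i,B_i)$ be right-invertible and let $(C,A)$ be arbitrary. There are matrices $F_i,G_i$ such that, whenever $\dot v=Av$ and $u_i=F_ix_i+G_iv+\nu$,
\[
|y_i(t)-Cv(t)|\le Me^{-(\gamma+1)t}\bigl(|x_i(0)|+|v(0)|\bigr)+M\int_0^te^{-(\gamma+1)(t-\tau)}|\nu(\tau)|\,d\tau .
\]
\end{lemma}

\begin{proof}
Let $(\mathbf C,\mathbf A,\mathbf B)$ be the system with state $(x_i,v)$, input $u_i$ and output $y_i-Cv$. It has the same transfer matrix as agent $i$. Let $\mathcal V$ be the subspace of initial states for which some input makes the output identically zero. Then $\mathcal V\subseteq\ker\mathbf C$, and $(\mathbf A+\mathbf B\mathbf F_0)\mathcal V\subseteq\mathcal V$ for some $\mathbf F_0$ \cite{tsh}.

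For any state $X$, right-invertibility gives a rational vector $\hat u(s)$ with $\mathbf C(sI-\mathbf A)^{-1}(X+\mathbf B\hat u(s))=0$. Write $\hat u=\sum_ku^{(k)}s^k+\hat u_-$ with $\hat u_-$ strictly proper. Taking strictly proper parts yields
\[
\mathbf C(sI-\mathbf A)^{-1}\Bigl(X+\sum_k\mathbf A^k\mathbf Bu^{(k)}+\mathbf B\hat u_-(s)\Bigr)=0 .
\]
Hence $X+\sum_k\mathbf A^k\mathbf Bu^{(k)}\in\mathcal V$. So $\mathcal V$ and the reachable subspace together span the state space, and the pair induced by $(\mathbf A+\mathbf B\mathbf F_0,\mathbf B)$ on the quotient by $\mathcal V$ is controllable. Add to $\mathbf F_0$ a feedback of the quotient state that puts the quotient eigenvalues strictly to the left of $-(\gamma+1)$, and call the result $(F_i\;\,G_i)$. The output depends only on the quotient state, which proves the estimate.
\end{proof}

Put $\Phi(t)=e^{-(\mu I+L)t}$. This matrix is nonnegative with row sums $e^{-\mu t}$, and $\Phi_{ij}=0$ if $i\in\mathcal R$ and $j\notin\mathcal R$.

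\begin{lemma}\label{lem2}
Let $\ell\in\mathcal R$ and let $f_1,\dots,f_N$ be nonnegative continuous functions. Suppose that $f_\ell(\tau)\ge ae^{-b\tau}$ for $\tau\ge t_0$, where $a,b,t_0\ge0$. Then for every $i$ and all $t\ge t_0+\Delta$,
\[
\sum_j\int_0^t\Phi_{ij}(t-\tau)f_j(\tau)\,d\tau\ge\tfrac12\,a\,e^{-\mu\Delta-bt}.
\]
\end{lemma}

\begin{proof}
Let $h=h(\{\ell\})$, and let $h^\mu$ be its entrywise power. By \eqref{convex}, all entries of $(\mu I+L)h^\mu$ are nonpositive except for entry $\ell$, which is at most $\mu+d$. Multiplying by $(\mu I+L)^{-1}=\int_0^\infty\Phi\ge0$ gives
\[
\int_0^\infty\Phi_{i\ell}\ge\frac{h_i^\mu}{\mu+d}\ge e^{-\mu\Delta},
\]
because $h_i\ge e^{-D}$ and $\mu+d\le e^\mu(1+d)^\mu$. Since $\int_\Delta^\infty\Phi_{i\ell}\le e^{-\mu\Delta}/\mu$, we have $\int_0^\Delta\Phi_{i\ell}\ge\frac12e^{-\mu\Delta}$. Now keep only the term $j=\ell$ and the times $\tau\in[t-\Delta,t]$, where $f_\ell(\tau)\ge ae^{-bt}$.
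\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Put $T_1=(\mu+2)\Delta/g$ and $T=2T_1+2\log(1/g')$. Recall that $\mu\ge9$, $\Delta\ge1$ and $g,g'\le1$. These imply $T+\Delta\le3\mu T_*$.

\emph{One candidate remains among the roots.} We always have $s_j\le2$ and $\phi_j\ge-1$, so $0\le c_j\le3$. Only roots influence $\phi_\ell$, and each root $j$ has $s_j(t)\le2e^{-\kappa_\ell t}$. For $t\ge1$ this gives
\[
\phi_\ell(t)\le e^{-\mu t}+\frac{2e^{-\kappa_\ell t}}{\mu-1}\le\tfrac12e^{-\kappa_\ell t}.
\]
Since $s_\ell(t)\ge e^{-\kappa_\ell t}$, it follows that
\begin{equation}\label{cl}
c_\ell(t)\ge\tfrac12e^{-t}\qquad(t\ge1).
\end{equation}
Let $i\ne\ell$ be a root. Lemma \ref{lem2} with $f_j=s_j$ shows that, for $t\ge\Delta$,
\[
\phi_i(t)-s_i(t)\ge\tfrac12e^{-\mu\Delta-\kappa_\ell t}-e^{-\mu t}-2e^{-\kappa_it}\ge e^{-\kappa_\ell t}\bigl(\tfrac12e^{-\mu\Delta}-3e^{-gt}\bigr).
\]
The right-hand side is nonnegative for $t\ge T_1$. Thus $c_i(t)=0$ for all $i\in\mathcal R\setminus\{\ell\}$ and $t\ge T_1$.

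\emph{One source remains in the network.} Solving the equation for $m$ gives
\begin{equation}\label{V}
V_i(t)=V_i^0(t)+\sum_j\int_0^t\Phi_{ij}(t-\tau)\,(\kappa_j-\kappa_i)^2c_j(\tau)\,d\tau,\qquad|V_i^0(t)|\le4e^{-\mu t}.
\end{equation}
In particular $0\le\sigma_i\le6$. For $i=\ell$, only the roots $j\ne\ell$ and the times $\tau\le T_1$ contribute to the sum. Therefore
\[
V_\ell(t)\le5e^{-\mu(t-T_1)}\le\tfrac12e^{-2t}\qquad(t\ge2T_1).
\]
For $i\ne\ell$, apply Lemma \ref{lem2} to \eqref{V}, using \eqref{cl}. As $T\ge\mu\Delta+2\log(1/g')+\log24$, we obtain
\[
V_i(t)\ge\tfrac14(g')^2e^{-\mu\Delta-t}-4e^{-\mu t}\ge2e^{-2t}\qquad(t\ge T).
\]
Since $e^{-2t}\le o_i(t)\le2e^{-2t}$, we conclude that
\begin{equation}\label{unique}
\sigma_\ell(t)\ge\tfrac12e^{-2t},\qquad\sigma_i(t)=0\quad(i\ne\ell),\qquad\text{for all }t\ge T.
\end{equation}

\emph{The quotients converge.} The vector $e_i=q_i-w_iv_\ell$ satisfies $\dot e_i=(A-\mu I)e_i-(Le)_i+\sigma_i(v_i-v_\ell)$. With $J_{ij}(t)=\int_0^t\Phi_{ij}(t-\tau)\sigma_j(\tau)\,d\tau\ge0$, we have
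\begin{align*}
e_i(t)&=\sum_j\Phi_{ij}(t)e^{At}e_j(0)+\sum_{j\ne\ell}J_{ij}(t)\,e^{At}\bigl(v_j(0)-v_\ell(0)\bigr),\\
w_i(t)&=\sum_j\Phi_{ij}(t)w_j(0)+\sum_jJ_{ij}(t).
\end{align*}
Because $w_j(0)\in[1,2]$, a termwise comparison gives $|\chi_i-v_\ell|=|e_i|/w_i\le MX_0e^{\alpha t}$ for all $t\ge0$. For $t\ge T+\Delta$, \eqref{unique} and Lemma \ref{lem2} give
\[
|e_i(t)|\le MX_0e^{\alpha t-\mu(t-T)},\qquad w_i(t)\ge\tfrac14e^{-\mu\Delta-2t}.
\]
Hence $|\chi_i-v_\ell|\le MX_0e^{\mu(T+\Delta)-\gamma t}$. For $t\le T+\Delta$ this last estimate follows from the first one, since $\mu\ge\alpha+\gamma$. So $|\chi_i-v_\ell|$ obeys a bound of the form \eqref{bound1}.

\emph{The outputs converge.} We have $|\hat x_i-x_i|\le MX_0e^{-\gamma t}$. Apply Lemma \ref{lem1} with $v=v_\ell$ and $\nu=F_i(\hat x_i-x_i)+G_i(\chi_i-v_\ell)$. Convolution with $e^{-(\gamma+1)t}$ preserves each of the bounds $e^{\alpha t}$ and $e^{-\gamma t}$, and \eqref{bound1} follows. Every target trajectory occurs, since $v_\ell(0)$ is arbitrary.

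\emph{Random labels.} Let $\omega=1+\log(3N/\beta)$. Each difference $|\theta_i-\theta_j|$ is exponentially distributed with mean $1$. If there are at least two roots, the same holds for the difference between the two largest values $\theta_i$ with $i\in\mathcal R$. Thus each of the following events fails with probability at most $\beta/3$:
\begin{enumerate}
\item $1+\theta_i\le\omega$ for all $i$;
\item the two largest values among the roots, if there are two, differ by at least $\beta/3$;
\item $|\theta_i-\theta_j|\ge\beta/(3N^2)$ for all $i\ne j$.
\end{enumerate}
When all three hold, $g\ge\beta/(3\omega^2)$ and $g'\ge\beta/(3N^2\omega^2)$. Then $\log(1/g')\le4(\omega-1)\le\omega^2$, which gives \eqref{prob}.
\end{proof}

\section{Scalable Regulated Output Synchronization at a Prescribed Rate}

\subsection{Architecture of the protocol}

We keep the two modules. The exosystem is now the only source, so labels and selection filters are not needed. The reference generator becomes a linear time-invariant system followed by a division.

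\subsection{Protocol design}

\textbf{Step 1: choosing the parameters.} Choose $\alpha\ge0$ such that $e^{-\alpha t}|e^{A_rt}|$ is bounded for $t\ge0$, and put $\mu=1+\alpha+\gamma$.

\textbf{Step 2: designing the local trackers.} Use \eqref{tracker}, with $(C_r,A_r)$ in place of $(C,A)$.

\textbf{Step 3: observing the exosystem.} Choose $H_r$ such that all eigenvalues of $A_r-H_rC_r$ have real part less than $-(\gamma+1)$. Each agent $i\in\mathscr C$ runs
\begin{equation}\label{obs}
\dot v_i=A_rv_i+H_r(C_i\hat x_i-\Psi_i-C_rv_i).
\end{equation}
For $i\notin\mathscr C$ we set $v_i=0$.

\textbf{Step 4: distributing the reference.} With the message $\eta_i=(w_i,q_i)$, let
\begin{equation}\label{gen2}
\begin{aligned}
\dot w_i&=-\mu w_i-(Lw)_i+\iota_i(1-w_i),\\
\dot q_i&=(A_r-\mu I)q_i-(Lq)_i+\iota_i(v_i-q_i),\qquad\chi_i=q_i/w_i .
\end{aligned}
\end{equation}
We take $w_i(0)\in[1,2]$. All other initial values, including $x_r(0)$, are arbitrary, and $X_0$ is the largest of their norms.

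\begin{theorem}\label{thm2}
Consider agents \eqref{agent} and an exosystem \eqref{exo} satisfying Assumptions \ref{ass1} and \ref{ass2}. For every $N$, every $\mathscr C$ and every graph in $\mathbb G^N_{\mathscr C}$, the protocol \eqref{tracker}, \eqref{obs}, \eqref{gen2} gives
\begin{equation}\label{bound2}
|y_i(t)-y_r(t)|\le MX_0\min\bigl\{e^{\alpha t},\;e^{\mu\delta_i-\gamma t}\bigr\}
\end{equation}
for all $i$ and $t\ge0$. In particular, it solves Problem \ref{prob2}, and the error of agent $i$ is at most $\varepsilon$ for all
\begin{equation}\label{time2}
t\ge\frac1\gamma\Bigl(\mu\delta_i+\log\frac{MX_0}\varepsilon\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
For $i\in\mathscr C$ we have $C_i\hat x_i-\Psi_i=y_r+C_i(\hat x_i-x_i)$. Since $|\hat x_i-x_i|\le MX_0e^{-\gamma t}$, equation \eqref{obs} gives $|v_i-x_r|\le MX_0e^{-\gamma t}$ for these agents.

Let $\tilde\Phi(t)=e^{-(\mu I+\tilde L)t}$. It is nonnegative with row sums at most $e^{-\mu t}$. The vector $e_i=q_i-w_ix_r$ satisfies $\dot e_i=(A_r-\mu I)e_i-(Le)_i-\iota_ie_i+\iota_i(v_i-x_r)$. Hence
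\begin{align*}
e_i(t)&=\sum_j\tilde\Phi_{ij}(t)e^{A_rt}e_j(0)+\sum_{j\in\mathscr C}\int_0^t\tilde\Phi_{ij}(t-\tau)e^{A_r(t-\tau)}\bigl(v_j(\tau)-x_r(\tau)\bigr)d\tau,\\
w_i(t)&=\sum_j\tilde\Phi_{ij}(t)w_j(0)+\sum_{j\in\mathscr C}\int_0^t\tilde\Phi_{ij}(t-\tau)\,d\tau .
\end{align*}
A termwise comparison gives $|e_i|\le MX_0e^{\alpha t}w_i$. The bound on the row sums and $\mu-\alpha=\gamma+1$ give $|e_i|\le MX_0e^{-\gamma t}$.

It remains to bound $w_i$ from below. Let $\bar w_i=h_{i0}^\mu=e^{-\mu\delta_i}$ for $i=1,\dots,N$, and let $\iota=(\iota_i)$. Inequality \eqref{convex} for $S=\{0\}$ says that $f=\iota-(\mu I+\tilde L)\bar w\ge0$. Now
\[
\frac d{dt}(w-\bar w)=-(\mu I+\tilde L)(w-\bar w)+f,\qquad w(0)\ge\bar w ,
\]
so $w_i(t)\ge e^{-\mu\delta_i}$ for all $t\ge0$. Therefore $|\chi_i-x_r|=|e_i|/w_i$ obeys a bound of the form \eqref{bound2}. Lemma \ref{lem1} transfers it to $y_i-y_r$, as in the proof of Theorem \ref{thm1}.
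\end{proof}

\begin{remark}
For a neutrally stable exosystem we can take $\alpha=0$, and then the overshoot is bounded uniformly over all networks. If only the sum $\zeta_i+\Psi_i$ is available, append $C_i\hat x_i$ to the message. The corresponding part of $\hat\zeta_i$ equals $\zeta_i$ up to an error of size $dMX_0e^{-\gamma t}$. Subtracting it recovers $\Psi_i$ up to this error, and Theorem \ref{thm2} holds with $(1+d)M$ in place of $M$.
\end{remark}

\begin{remark}
In terms of $\chi_i$, the generator \eqref{gen2} reads
\[
\dot\chi_i=A_r\chi_i+\sum_{j=1}^Na_{ij}\frac{w_j}{w_i}(\chi_j-\chi_i)+\frac{\iota_i}{w_i}(v_i-\chi_i).
\]
As $w$ settles, the sum of these coupling weights tends to $d_i+\mu$. The speed therefore comes from shifting weight toward the neighbors that are closer to the exosystem. The cost is dynamic range: additive errors in $q_i$ are divided by $w_i$, which can be exponentially small in $\delta_i$. In \eqref{gen1} the weights even tend to zero. We do not claim robustness to additive channel noise.
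\end{remark}

\section{Lower Bounds on the Synchronization Time}

\subsection{Protocols designed for a given graph}

A lower bound on time requires a bound on gains, since otherwise time can be rescaled. We use the following class.

\begin{definition}\label{class}
A \emph{$\Lambda$-network} on a graph is a system $\dot\xi_k=f_k(t,\xi)$, $y_k=\psi_k(t,\xi_k)$, with one finite-dimensional state $\xi_k$ per node. The output maps $\psi_k$ are arbitrary. The maps $f_k$ are piecewise continuous in $t$ and satisfy
\[
|f_k(t,\xi)-f_k(t,\xi')|\le\Lambda\Bigl(|\xi_k-\xi_k'|+\sum_la_{kl}|\xi_l-\xi_l'|\Bigr)\qquad\text{for all }t,\xi,\xi' .
\]
\end{definition}

The state $\xi_k$ may contain both the agent and its protocol. The dimensions and all maps may depend on the entire graph, and neighbors may be treated individually. In the regulated case, node $0$ is the exosystem, with $\xi_0=x_r$ and $y_0=y_r$. For bounded degrees and a finite list of agent models, the closed loops of \cite{source} belong to this class with a fixed $\Lambda$.

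Fix any ball of initial states in the norm $\|\cdot\|$, with radius $\rho>0$. Let $E_{ij}(t)$ be the supremum of $|y_i(t)-y_j(t)|$ over this ball. Let $W_j(t)$ be the diameter of the set of values that $y_j(t)$ takes for initial states in the concentric ball of radius $\rho/2$. Nontrivial synchronization requires $E_{ij}$ to be small compared with $W_j$.

\begin{theorem}\label{thm3}
Consider a $\Lambda$-network with in-degrees at most $d$, and put $K=(3+2d)\Lambda$. Let $S$ be a node set with complement $S^c$, let $j\in S$ and $i\in S^c$, and put $\delta=\min\{\delta_i(S),\delta_j(S^c)\}$. Then, for every $t\ge0$,
\begin{equation}\label{lower}
W_j(t)\le\bigl(2+4e^{Kt-\delta}\bigr)E_{ij}(t).
\end{equation}
Consequently, if $0<W_j(t)<\infty$ and $E_{ij}(t)\le\varepsilon W_j(t)$ with $0<\varepsilon\le\frac14$, then $Kt\ge\delta+\log\frac1{8\varepsilon}$.
\end{theorem}

\begin{proof}
Let $U$ be a nonempty node set and $h=h(U)$. For $k\notin U$, \eqref{h} gives $(\mathcal Ah)_k=(1+d_k)h_k$. For $k\in U$ we have $(\mathcal Ah)_k\le d=dh_k$. Hence $(I+\mathcal A)h\le(2+d)h$.

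Suppose that two solutions agree initially outside $U$, and differ by at most $\rho'$ at each node of $U$. The vector of their nodewise distances is then initially at most $\rho'h$. By Gronwall's inequality, at time $t$ it is at most
\begin{equation}\label{LR}
\rho'e^{\Lambda(I+\mathcal A)t}h\le\rho'e^{(2+d)\Lambda t}h .
\end{equation}

Fix $t$ and let $n=1+\lfloor2e^{Kt-\delta}\rfloor$. Take solutions $\xi^a,\xi^b$ that start in the ball of radius $\rho/2$, with $\|\xi^a(0)-\xi^b(0)\|\le\rho/n$. Let $\xi^c$ start from $\xi^a(0)$ on $S^c$ and from $\xi^b(0)$ on $S$. This initial state lies in the same ball. Applying \eqref{LR} with $U=S$ and with $U=S^c$ gives
\[
\max\bigl\{|\xi_i^c(t)-\xi_i^a(t)|,\;|\xi_j^c(t)-\xi_j^b(t)|\bigr\}\le\frac\rho ne^{(2+d)\Lambda t-\delta}.
\]
In $\xi^c(t)$, replace component $i$ by $\xi_i^a(t)$ and component $j$ by $\xi_j^b(t)$, and solve the network equations backward to time $0$. The vector field is $(1+d)\Lambda$-Lipschitz in $\|\cdot\|$. So the resulting initial state is within $(\rho/n)e^{Kt-\delta}\le\rho/2$ of $\xi^c(0)$, and it lies in the ball of radius $\rho$.

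Along this solution, the outputs of nodes $i$ and $j$ at time $t$ are exactly $y_i^a(t)$ and $y_j^b(t)$, whatever the output maps are. Thus $|y_i^a(t)-y_j^b(t)|\le E_{ij}(t)$. Also $|y_i^a(t)-y_j^a(t)|\le E_{ij}(t)$, and therefore $|y_j^a(t)-y_j^b(t)|\le2E_{ij}(t)$.

Any two points of the smaller ball are joined within it by $n$ steps of length at most $\rho/n$. Hence $W_j(t)\le2nE_{ij}(t)$, which gives \eqref{lower}. Under the final hypothesis, \eqref{lower} implies $4e^{Kt-\delta}\ge1/\varepsilon-2\ge1/(2\varepsilon)$.
\end{proof}

\begin{corollary}\label{cor}
Let the in-degrees be at most $d$, and let $K=(3+2d)\Lambda$.
\begin{enumerate}
\item Suppose that Assumption \ref{ass2} holds and that $A_r$ is not Hurwitz stable. There is $c_0>0$, depending only on the exosystem, with the following property. For every graph in $\mathbb G^N_{\mathscr C}$, every $\Lambda$-network on it, every agent $i$ and every $\varepsilon\in(0,c_0\rho/4]$, the inequality $E_{i0}(t)\le\varepsilon$ implies
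\begin{equation}\label{low2}
t\ge\frac1K\Bigl(\delta_i+\log\frac{c_0\rho}{8\varepsilon}\Bigr).
\end{equation}
\item Every connected undirected graph has nodes $i,j$ with the following property. In every $\Lambda$-network on it, $0<W_j(t)<\infty$ and $E_{ij}(t)\le\varepsilon W_j(t)$ with $0<\varepsilon\le\frac14$ imply
\begin{equation}\label{low1}
t\ge\frac1K\Bigl(\frac D2+\log\frac1{8\varepsilon}-\log\bigl((1+d)N\bigr)\Bigr).
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, take $S=\{0\}$ and $j=0$. Then $\delta_0(S^c)=\infty$, so $\delta=\delta_i$. Let $\bar x$ be a unit eigenvector of $A_r$ for an eigenvalue with nonnegative real part. By observability, $c_0=|C_r\bar x|>0$. We have $W_0(t)=\rho|C_re^{A_rt}|\ge c_0\rho$, and Theorem \ref{thm3} applies.

For the second part, the Markov chain representation gives $h_{ij}\ge h_{ik}h_{kj}$ and $h_i(U)\le\sum_{k\in U}h_{ik}$. The matrix $Z=(I+L)^{-1}$ is symmetric and row-stochastic, and $1/(1+d)\le Z_{kk}\le1$. By \eqref{h}, $h_{jk}=Z_{jk}/Z_{kk}$. Hence $h_{jk}\le(1+d)h_{kj}$.

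Choose $i,j$ with $\delta_{ij}=D$, and let $S=\{k:\delta_{ik}>D/2\}$. Then $j\in S$, $i\notin S$ and $h_i(S)\le Ne^{-D/2}$. For $k\notin S$ we have $h_{kj}\le h_{ij}/h_{ik}\le e^{-D/2}$. Thus $h_j(S^c)\le(1+d)Ne^{-D/2}$, and Theorem \ref{thm3} gives \eqref{low1}.
\end{proof}

We can now compare the upper and lower bounds. Fix the models and $\gamma,\Lambda,d,\rho,X_0$. For all $\varepsilon$ below a threshold that depends only on these data, both \eqref{time2} and \eqref{low2} are within constant factors of
\[
\delta_i+\log(1/\varepsilon).
\]
So the single protocol of Theorem \ref{thm2} is, at every agent of every such graph, as fast up to a constant factor as any $\Lambda$-network built for that graph.

For output synchronization on an undirected graph, suppose that some $\Lambda$-network reaches relative accuracy $\varepsilon$ at time $t_0$, in the sense of the second part of Corollary \ref{cor}. Then $D+\log(1/\varepsilon)=O(t_0+\log N)$. For fixed $\beta$, the protocol of Theorem \ref{thm1} therefore keeps all errors below $\varepsilon$ after a time $O((t_0+\log N)\log^2N)$, with probability at least $1-\beta$. We do not know whether these logarithms are necessary, and we do not claim that Theorem \ref{thm1} is optimal on general directed graphs.

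\begin{remark}
Our reference generators obey the same restriction as their competitors. Equations \eqref{obs} and \eqref{gen2}, together with \eqref{exo} and the autonomous errors $\hat x_i-x_i$, form a linear $\Lambda$-network with outputs $C_rq_i/w_i$. Here $\Lambda$ depends on the graph only through $d$. For $\alpha=0$ and bounded $X_0$, \eqref{select}--\eqref{gen1} is also such a $\Lambda$-network, although a nonlinear one, once the two bounded factors of $\sigma_iv_i$ are saturated outside their ranges. The complete closed loops are not globally Lipschitz, because $u_i$ contains the quotient. However, the quotient never feeds back into the generators.
\end{remark}

\subsection{Linear scale-free protocols}

We next show that some nonlinearity is necessary. Consider identical agents \eqref{agent} with linear protocols of any finite order, driven by $z_i,\zeta_i,\hat\zeta_i,\Psi_i$. The coefficients may be bounded, piecewise continuous functions of time. They may depend on $\iota_i$, but not otherwise on $i$, on $N$ or on the graph. This includes the regulating protocols of \cite{source}.

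For $b\in[0,2]$, let $\mathcal G_{N,b}$ be the chain with $\mathscr C=\{1\}$ and
\[
a_{i,i-1}=1\quad(2\le i\le N),\qquad a_{i,i+1}=b\quad(2\le i\le N-1),
\]
all other weights between agents being zero. By \eqref{path}, $\delta_i\le N\log4$. So the time \eqref{time2} is $O(N+\log(1/\varepsilon))$, uniformly in $b$.

\begin{theorem}\label{thm4}
Let $C_r\ne0$. For every linear protocol as above, there is $c_1>0$ with the following property. If $N\ge8$ and $1+t<c_12^{N/2}$, then there are $b\in[0,2]$ and a unit vector $x_r(0)$ such that, on $\mathcal G_{N,b}$ and from zero agent and protocol states,
\[
\max_i|y_i(t)-y_r(t)|>\tfrac12|C_re^{A_rt}| .
\]
\end{theorem}

\begin{proof}
Fix $t\ge0$ and put $Y=|C_re^{A_rt}|$, so that $Y\ge|C_r|e^{-|A_r|t}$. Choose a unit vector $x_r(0)$ with $|y_r(t)|=Y$. Suppose that all errors at time $t$ are at most $Y/2$ for every $b\in[0,2]$. We show that $1+t\ge c_12^{N/2}$.

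Agent $1$ has no neighbors. Its signal $\bar\eta=(y_1,\eta_1)$ is therefore independent of $N$ and $b$, and it grows at most exponentially. For $i\ge2$, let $\xi_i$ be the joint agent and protocol state, and write $(y_i,\eta_i)=R\xi_i$ and $y_i=\bar C\xi_i$. Let $L_b$ be the block of $L$ indexed by $2,\dots,N$. The rows of $L$ sum to zero, so
\[
\dot\xi_i=P\xi_i+Q\sum_{j\ge2}(L_b)_{ij}(R\xi_j-\bar\eta),
\]
where $P,Q,R$ are bounded functions of time that do not depend on $i$, $N$ or $b$.

By the Perron--Frobenius theorem, the eigenvalue $\lambda(b)$ of $L_b$ with smallest real part is real. It has a left eigenvector $\pi\ge0$ whose entries sum to one, and $1/\lambda(b)$ is the spectral radius of $L_b^{-1}\ge0$. It is continuous in $b$, and $\lambda(0)=1$. Let $(\upsilon_2,\dots,\upsilon_N)$ be the last column of $L_2^{-1}$, and put $\upsilon_1=0$. Then $\upsilon_N-\upsilon_{N-1}=1$, and $\upsilon_i-\upsilon_{i-1}=2(\upsilon_{i+1}-\upsilon_i)$ for $2\le i<N$. So the diagonal entry $\upsilon_N$ is at least $2^{N-2}$, and $\lambda(2)\le\lambda_*:=2^{2-N}$. Hence $\lambda(b)$ takes every value in $[\lambda_*,1]$.

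For complex $\lambda$, let $\xi^\lambda$ solve
\[
\dot\xi^\lambda=(P+\lambda QR)\xi^\lambda-\lambda Q\bar\eta,\qquad\xi^\lambda(0)=0,
\]
and define the entire function
\[
f(\lambda)=Y^{-2}\,y_r(t)\T\bigl(y_r(t)-\bar C\xi^\lambda(t)\bigr).
\]
Clearly $f(0)=1$. On $\mathcal G_{N,b}$ we have $\sum_i\pi_i\xi_i=\xi^{\lambda(b)}$. Our supposition thus gives $|f|\le\frac12$ on $[\lambda_*,1]$. By Gronwall's inequality, $|f(\lambda)|\le e^{K_1(1+t)}$ for $|\lambda|\le2$, with $K_1>0$ independent of $N$ and $t$.

The map
\[
\varphi(z)=\frac{1+\lambda_*}2+\frac{1-\lambda_*}4\Bigl(z+\frac1z\Bigr)
\]
sends the unit circle onto $[\lambda_*,1]$, and the annulus $1\le|z|\le2$ into the disc $|\lambda|\le2$. It vanishes at $-z_0$, where $z_0=(1+\sqrt{\lambda_*})/(1-\sqrt{\lambda_*})$. For $N\ge8$ we have $1<z_0<2$ and $\log z_0\le3\sqrt{\lambda_*}$. Put $\vartheta=\log z_0/\log2$. Hadamard's three-circles theorem, applied to $f\circ\varphi$, gives
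\[
1\le2^{-(1-\vartheta)}e^{\vartheta K_1(1+t)} .
\]
Therefore
\[
(K_1+\log2)(1+t)\ge\frac{\log2}\vartheta\ge\frac{(\log2)^2}6\,2^{N/2},
\]
which proves the theorem.
\end{proof}

\section{Illustrative Examples}

The regulated closed loop of \cite{source} contains the block $I\otimes\check A_r-\tilde L\otimes I$, where $\check A_r$ has its spectrum on the imaginary axis. It therefore has modes with time constant $1/\lambda_{\min}$, where $\lambda_{\min}$ is the smallest real part of an eigenvalue of $\tilde L$. We compare this number with the effective distance in \eqref{time2} on three networks with $\mathscr C=\{1\}$. All values are obtained analytically.

\begin{itemize}
\item \emph{Case 1: a weak link.} Take two agents with the single edge $a_{21}=a\le1$. Then $1/\lambda_{\min}=1/a$, whereas $\delta_2=\log(2+2/a)$. By Corollary \ref{cor}, no $\Lambda$-network can avoid this logarithm. So the number of hops alone does not determine the optimal time.
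\item \emph{Case 2: an undirected path.} Take unit weights, with agent $1$ at one end. Then $\lambda_{\min}=4\sin^2\frac\pi{4N+2}$, so $1/\lambda_{\min}\ge4N^2/\pi^2$. By \eqref{path}, $\delta_i\le i\log3$, however many agents follow agent $i$.
\item \emph{Case 3: the chain $\mathcal G_{N,2}$.} Here $1/\lambda_{\min}\ge2^{N-2}$ and $\delta_i\le i\log4$. For $N=50$, the time constant exceeds $10^{14}$, while every $\delta_i$ is below $70$.
\end{itemize}

The protocol of Theorem \ref{thm2} is the same in all three cases, and in each of them it converges at the prescribed rate $\gamma$.

\end{document}
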